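# An iterated-logarithm false discovery bound for randomized selection of time-varying effects in Gaussian functional response models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Transcription factors (TFs) that drive a dynamic process can be selected by testing the whole curve of their effects on gene expression. Because TFs bind overlapping sets of genes, these tests are correlated. For scalar Gaussian tests, correlation can raise the false discovery rate (FDR) of the Benjamini–Hochberg (BH) procedure from $\alpha$ to at least order $\alpha\sqrt{\log(1/\alpha)}$. We ask whether testing a curve gives protection against correlation.

**Results:** We consider Gaussian errors with known temporal covariance, a design of full rank, and curves with $L\ge3$ basis functions. We give a smoothed and randomized rule whose selected set always lies between those of BH at levels $e^{-2\delta}\alpha$ and $\alpha$. Its FDR is at most $C\delta^{-2}\alpha\log\log(1/\alpha)$. The constant is absolute, so the bound holds for every number $K$ of TFs, every correlation matrix and all effect sizes. Ordinary BH at a randomized level satisfies the same bound with an extra factor $\log\log K$. For each fixed $L\ge3$, the order $\alpha\log\log(1/\alpha)$ is optimal as $\alpha\to0$ among all rules lying between two BH sets of comparable levels. For $L=1$ and $L=2$, every such rule loses a power of $\log(1/\alpha)$ in the worst case.

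**Conclusions:** For rules of this type, three degrees of freedom per test are necessary and sufficient to reduce the worst-case cost of correlation to an iterated logarithm.

## 1 INTRODUCTION

Wang, Chen and Li (2007) related time course gene expression to TF binding through a functional response model, and selected TFs with a group SCAD penalty. They argued that whole curves should identify regulators more reliably than separate regressions at each time point, which they ran with the BH procedure. Their evidence on false selections came from simulations, permuted data and a pointwise oracle theorem. This leaves open what a whole curve contributes to error control when effects may be weak and binding profiles are strongly correlated.

The BH procedure controls the FDR under independence (Benjamini and Hochberg, 1995) and under positive regression dependence. Under arbitrary dependence it can lose a factor of order $\log K$ (Benjamini and Yekutieli, 2001). Su (2018) obtained a bound of order $\alpha\log(1/\alpha)$ assuming positive dependence among the nulls only. Multitask knockoffs (Dai and Barber, 2016) and conditional calibration (Fithian and Lei, 2022) give exact control by using the dependence structure, but need not retain the discoveries of BH.

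It was long believed that BH is valid for all correlated two-sided Gaussian tests. Dobriban (2026) disproved this, and Lei (2026) showed that the worst-case FDR is at least of order $\alpha\sqrt{\log(1/\alpha)}$. Ghosh and Sarkar (2026) gave covariance-specific bounds, and Zhang (2026) studied the global null. Wei (2026) proved uniform FDR consistency of BH under Gaussian dependence, including Wald tests of any rank. A bound common to all ranks, however, cannot fall below Lei's lower bound for rank one. We know of no earlier bound, uniform in $K$ and the correlation, that does so for a fixed higher rank.

In this article we show that, for a slightly modified BH rule, the barrier disappears at rank three, and we find the order that replaces it. The main new tool is an inequality comparing rejection probabilities on concentric spheres in $\mathbb R^3$. A second argument shows that each null hypothesis can be harmful only over a short range of cutoffs, which removes the dependence on $K$.

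Section 2 introduces the model. Section 3 gives the procedure and the upper bounds, and Section 4 gives the lower bounds. Section 5 discusses the results and their limits. Complete proofs are in the Supplementary Materials.

## 2 FUNCTIONAL RESPONSE MODEL AND WHOLE-CURVE TESTS

Let $Y_i\in\mathbb R^T$ hold the expression levels of gene $i$ at $T$ time points, and let $X_{ik}$ be its binding score for TF $k$. In spline form, the model of Wang, Chen and Li (2007) is

$$Y_i=m_0+\sum_{k=1}^K X_{ik}B\beta_k+\epsilon_i .$$

Here $B$ is a $T\times L$ basis matrix of rank $L$, so $L$ counts basis functions. We take the $\epsilon_i$ to be independent $N(0,\Gamma)$ with $\Gamma$ known and positive definite. We assume that the centered design $X_c$ has rank $K$.

Put $\Omega=(X_c'X_c)^{-1}$, and let $\hat\beta_k$ be the generalized least squares estimate. The vectors $Z_k=\Omega_{kk}^{-1/2}(B'\Gamma^{-1}B)^{1/2}\hat\beta_k$ are jointly Gaussian with

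$$EZ_k=\mu_k,\qquad \operatorname{Cov}(Z_j,Z_k)=\rho_{jk}I_L, \tag{1}$$

where $(\rho_{jk})$ is a correlation matrix. The irrelevant TFs form the set $H_0=\{k:\mu_k=0\}$.

Our upper bounds use only (1), and the correlation matrix may be unknown or singular. They therefore also cover gene-by-gene time course tests whose covariance has this form.

Define $\ell(r)=-\log P(\chi_L\ge r)$, with inverse $r(y)$. The whole-curve P-value is $p_k=e^{-x_k}$, where $x_k=\ell(|Z_k|)$. For $k\in H_0$, the score $x_k$ is standard exponential.

We write $\mathrm{BH}(\alpha)$ for the set of the $R$ smallest P-values, where $R=\max\{i:p_{(i)}\le\alpha i/K\}$, or $R=0$ if there is no such $i$. The FDR of a selected set $\mathcal R$ is $E\{|\mathcal R\cap H_0|/\max(|\mathcal R|,1)\}$.

## 3 METHODS OF VARIABLE SELECTION UNDER ARBITRARY CORRELATION

### 3.1 A smoothed BH procedure

Fix $0<\delta\le1/2$ and put $\psi(u)=\min(1,u_+/\delta)$. Define the hard and soft proportions of scores above $y$ by

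$$N(y)=\frac1K\sum_k 1\{x_k\ge y\},\qquad S(y)=\frac1K\sum_k\psi(x_k-y).$$

The *smoothed rule* is as follows.

*Step 1:* Draw $V$ uniformly from $[1,e^\delta]$, independently of the data.

*Step 2:* Set $\tau=\min\{y\ge0:\alpha e^yS(y)\ge V\}$, with $\min\emptyset=\infty$.

*Step 3:* Select $\mathcal R=\{k:x_k\ge\tau\}$.

The *plain rule* uses $N$ in place of $S$. It is exactly $\mathrm{BH}(\alpha/V)$. Randomization has been used in multiple testing for other purposes, for example by Xu and Ramdas (2023).

For both rules, whenever $\tau$ is finite,

$$\tau\ge\log(1/\alpha),\qquad |\mathcal R|\ge Ke^{-\tau}/\alpha . \tag{2}$$

The second inequality is the self-consistency condition of Blanchard and Roquain (2008), and it gives $\mathcal R\subseteq\mathrm{BH}(\alpha)$. Since $S(y-\delta)\ge N(y)$ and $V\le e^\delta$, we have on every data set

$$\mathrm{BH}(e^{-2\delta}\alpha)\subseteq\mathcal R\subseteq\mathrm{BH}(\alpha). \tag{3}$$

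### 3.2 False discovery rate of the procedure

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Assume (1) with $L\ge3$, any correlation matrix and any means. Let $0<\alpha\le1/3$ and $0<\delta\le1/2$.*

*(a) For every $K$, the smoothed rule satisfies*
$$\mathrm{FDR}\le C\delta^{-2}\,\alpha\log\log(1/\alpha).$$

*(b) For every $K\ge3$, the plain rule satisfies*
$$\mathrm{FDR}\le C\delta^{-1}\,\alpha\log\log(1/\alpha)\,\log\log K .$$

Fix $\delta$ and a small target $q$. By (a) and (3), one can guarantee $\mathrm{FDR}\le q$ while keeping every BH discovery at a level of order $q/\log\log(1/q)$. No knowledge of the correlation is needed.

### 3.3 The role of three dimensions

Fix a null $j$ and condition on the part of the data independent of $Z_j$. Every score is then a convex function of $Z_j$. Inflation occurs when increasing $|Z_j|$ reduces the number of discoveries.

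In three dimensions, enlarging a sphere by a small relative amount $\Delta$ increases the fraction of it inside a convex set by at most $\Delta$. In two dimensions the increase can be of order $\sqrt\Delta$, and in one dimension of order one. The region of few discoveries is not convex, but we prove that the three-dimensional estimate survives. Each doubling of the cutoff on $|Z_j|$ therefore costs the smoothed rule a constant. Only about $\log\log(1/\alpha)$ doublings matter for each null.

## 4 LEAST FAVORABLE DESIGNS

The next result shows that neither the iterated logarithm nor the condition $L\ge3$ can be removed. Put

$$\omega_L(\alpha)=\begin{cases}\{\log(1/\alpha)\}^{1/2},&L=1,\\ \{\log(1/\alpha)\}^{1/4},&L=2,\\ \log\log(1/\alpha),&L\ge3.\end{cases}$$

**THEOREM 2.** *Fix $L\ge1$ and $\gamma\ge1$. There is $c>0$ such that, for every sufficiently small $\alpha$, some model (1) with a positive definite correlation matrix has the following property. Every rule with $\mathrm{BH}(\alpha/\gamma)\subseteq\mathcal R\subseteq\mathrm{BH}(\alpha)$ satisfies*
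$$\mathrm{FDR}\ge c\,\alpha\,\omega_L(\alpha).$$

The rule may be randomized and may use the correlation matrix. The model can be realized with binding scores in $[0,1]$: choose a centered design with Gram matrix proportional to $(\rho_{jk})^{-1}$, scale it down, and add $1/2$ to every entry.

For BH itself with $L=1$, this order is due to Lei (2026). Our construction adapts the one-factor examples of Dobriban (2026) and Lei (2026) to vector tests.

## 5 CONCLUSIONS AND DISCUSSION

For fixed $L\ge3$ and $\gamma>1$, the two theorems determine the minimax FDR of rules lying between $\mathrm{BH}(\alpha/\gamma)$ and $\mathrm{BH}(\alpha)$. It has order $\alpha\log\log(1/\alpha)$ as $\alpha\to0$. Whole-curve testing thus has a benefit separate from power: it limits the damage that correlated regulators can do.

The five and six basis functions used by Wang, Chen and Li (2007) are on the favorable side of the threshold. A single time point is not, and neither is a sinusoid of known period with unknown amplitude and phase.

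The results have limits. They assume Gaussian errors and a known temporal covariance, and in regression they require more genes than TFs. The constants are large, so Theorem 1 identifies a rate and does not supply a practical numerical correction. Both upper bounds average over $V$; we prove no such bound for BH at one prescribed level. We also leave open whether the factor $\log\log K$ in Theorem 1(b) is needed, and whether the exponent $1/4$ for $L=2$ is sharp.

## SUPPLEMENTARY MATERIALS

### S1 Preliminaries

In S1–S5, $L\ge3$ and $C$ denotes an absolute constant that may change between occurrences. Since $\mathrm{FDR}\le1$, we may assume that $\alpha$ is below a suitable absolute constant.

The density of $\chi_L$ is log-concave. Hence $\ell$ is convex and increasing, and $\log r(y)$ is concave. Moreover,

$$\ell(r)\le r^2/2\quad(r\ge0),\qquad \ell(r+u)\ge\ell(r)+u^2/2\quad(r\ge\sqrt L,\ u\ge0). \tag{4}$$

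The first bound follows by comparison with $\chi_2$. For the second, the density at $r+u$ is at most $e^{-u^2/2}$ times the density at $r$ whenever $r\ge\sqrt L$. In particular, $\ell(r)\ge r^2/8$ for $r\ge2\sqrt L$. By the central limit theorem $\sup_L\ell(\sqrt L)<\infty$, so we may assume $r(\log(1/\alpha))\ge\sqrt L$.

We treat both rules together. For the smoothed rule, put

$$G_y=\max_{0\le v\le y}\alpha e^vS(v),\qquad \kappa=\delta^{-2}.$$

For the plain rule, replace $S$ by $N$ and put $\kappa=\delta^{-1}\log\log K$.

Let $\Psi$ be the distribution function of $V$. It is $\delta^{-1}$-Lipschitz, $\Psi(2)=1$, and $P(\tau\le y\mid Z)=\Psi(G_y)$. For both rules,

$$G_y\le2\quad\Longrightarrow\quad N(v)\le4e^{-v}/\alpha\quad(0\le v\le y). \tag{5}$$

For the smoothed rule this holds for all $v\le y+\delta$, because $N(v)\le S(v-\delta)$ and the bound is trivial for $v\le\delta$.

### S2 Comparing concentric spheres

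Let $\sigma_r$ be the uniform distribution on the sphere of radius $r$ in $\mathbb R^3$. Each coordinate is uniform on $[-r,r]$ under $\sigma_r$. If the convex hull of $W$ is at distance $d$ from the origin, separation by a plane therefore gives

$$\sigma_r(W)\le(1-d/r)_+ . \tag{6}$$

**LEMMA 1.** *Let $|a|<r<r'$ and $\Delta=1-r/r'$. For $|z|=r'$, let $\Pi z=(1-\lambda)z+\lambda a$ be the point of norm $r$ on the segment from $z$ to $a$.*

*(i) If $z\sim\sigma_{r'}$, the law of $\Pi z$ is within $\Delta$ of $\sigma_r$ in total variation.*

*(ii) $\lambda\le2\Delta/(1-|a|/r')$.*

*(iii) For every open convex $D$, $\sigma_{r'}\{z\in D,\ \Pi z\notin D\}\le2\Delta$.*

*Proof.* (i) The case $a=0$ is trivial. Otherwise, describe a point on either sphere by its direction from $a$, which $\Pi$ preserves. The azimuth about $a$ is uniform and independent of the cosine $u$ of the angle between this direction and $a$.

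Put $\eta=|a|/r$ and $q=(1-\eta^2+\eta^2u^2)^{1/2}$. On the sphere of radius $r$, the coordinate along $a$, divided by $r$, equals $\eta+qu-\eta u^2$. Thus $u$ has density $f_\eta/2$ on $[-1,1]$, where

$$f_\eta=q-2\eta u+\frac{\eta^2u^2}{q},\qquad \partial_\eta f_\eta=-\frac{\eta(1-u^2)(1-\eta^2)}{q^3}-2u\Big(1-\frac{\eta u}{q}\Big).$$

We have $\int_{-1}^1(1-\eta^2)q^{-3}du=[u/q]_{-1}^1=2$. Also $q\ge\eta|u|$, and $\int_{-1}^12|u|(1-\eta u/q)\,du=2$ by symmetry. Hence $\int|\partial_\eta f_\eta|\,du\le4$. The total variation distance is therefore at most $|a|/r-|a|/r'\le\Delta$.

(ii) Convexity gives $r^2\le(1-\lambda)r'^2+\lambda|a|^2$. So $\lambda\le(r'^2-r^2)/(r'^2-|a|^2)$, which implies the claim.

(iii) Every open convex set $D'$ satisfies $\sigma_{r'}(D')-\sigma_r(D')\le\Delta$. If $D'$ contains a point of norm below $r$, this follows from (i) applied with that point. Otherwise it follows from (6).

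Take the open convex set $D'=\{a+t(w-a):w\in D,\ t\ge1\}$. If $z\in D$ and $\Pi z\notin D$, convexity shows that $z\in D'$ and $\Pi z\notin D'$. Also, $\Pi z\in D'$ implies $z\in D'$. The required probability is thus at most $\sigma_{r'}(D')-\sigma_{r'}(\Pi z\in D')\le2\Delta$. ∎

**LEMMA 2.** *Let the scores $x_k(z)$ be nonnegative convex functions on $\mathbb R^3$. Let $n\ge2$, let $0\le y_0<\dots<y_n$ have a common spacing in $[1/2,1]$, and let $0<r_0<\dots<r_n$. For the plain rule, assume $n\le\log K+3$. Put $f_i(r)=\int\Psi(G_{y_i})\,d\sigma_r$. Then*

$$\sum_{i=1}^{n-1}\{f_i(r_{i-1})-f_i(r_i)\}\le C\kappa\{1+\log(r_n/r_0)\}.$$

*Proof.* Call the $i$th summand $e_i$. Put $\Delta_i=1-r_{i-1}/r_i$, so that $\sum\Delta_i\le\log(r_n/r_0)$.

*Smoothed rule.* Fix $i$ and write $y=y_i$, $r=r_{i-1}$, $r'=r_i$ and $\Delta=\Delta_i$. Let $W=\{z:|z|=r',\ G_y(z)\le2\}$, which is compact. We have $e_i\le\sigma_{r'}(W)$, so we may assume that $W$ is nonempty.

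Let $a$ be the point of its convex hull nearest the origin. If $|a|\ge r$, then $e_i\le\Delta$ by (6). Otherwise Lemma 1(i) gives

$$e_i\le\Delta+\delta^{-1}\int_W\{G_y(\Pi z)-G_y(z)\}_+\,d\sigma_{r'} . \tag{7}$$

By Carathéodory's theorem, $a$ is a convex combination of four points of $W$. Let $E$ consist of the indices $k$ with $x_k\ge y+\delta$ at one or more of these points. Apply (5) at each of the four points, integrate the tail bound, and use convexity. This yields

$$\frac{|E|}{K}\le\frac{16e^{-y-\delta}}{\alpha},\qquad \frac1K\sum_{k\notin E}(x_k(a)-v)_+\le\frac{4e^{-v}}{\alpha}\quad(0\le v\le y).$$

Convexity also gives

$$\psi(x_k(\Pi z)-v)-\psi(x_k(z)-v)\le\lambda\,(x_k(a)-v)_+/\delta .$$

So, on moving from $z$ to $\Pi z$, the indices outside $E$ increase $\alpha e^vS(v)$ by at most $4\lambda/\delta$, for all $v\le y$. By (6) and Lemma 1(ii), $\int_W\lambda\,d\sigma_{r'}\le2\Delta$.

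An index $k\in E$ increases $\alpha e^vS(v)$, for all $v\le y$, by at most

$$\frac{\alpha}{K\delta}\int_0^{y+\delta}e^u\,1\{x_k(z)<u\le x_k(\Pi z)\}\,du .$$

Apply Lemma 1(iii) to $D=\{x_k<u\}$. After integrating over $z$ and summing over $E$, these terms total at most $32\Delta/\delta$. Hence (7) gives $e_i\le41\delta^{-2}\Delta_i$, and summation proves the claim.

*Plain rule.* Put $m=\lceil2\log n\rceil$. Extend the $y_i$ with the same spacing, and set $r_i=r_n$ for $i>n$. Let $W_i=\{z\in\mathbb R^3:G_{y_i}(z)\le2\}$. Let $d_i$ be the distance of its convex hull from the origin, infinite if $W_i$ is empty. Define

$$g_i=(1-d_i/r_i)_+,\qquad g_i'=(1-d_{i+m}/r_i)_+\le g_i .$$

By (6), $e_i\le g_i$. Since $g_i'\ge g_{i+m}-\log(r_{i+m}/r_i)$,

$$\sum_{i=1}^{n-1}(g_i-g_i')\le m\{1+\log(r_n/r_0)\}. \tag{8}$$

If $g_i'<g_i/2$, then $e_i\le2(g_i-g_i')$. If $g_i\le16m\Delta_i$, then $e_i\le16m\Delta_i$.

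In the remaining case, choose a convex combination $a$ of four points of $W_{i+m}$ with $1-|a|/r_i\ge g_i/4$. Then $|a|<r_{i-1}$, and Lemma 1(ii) gives $\lambda\le\lambda_0:=8\Delta_i/g_i\le1/(2m)$.

If $x_k(\Pi z)\ge v$, then either $x_k(z)\ge v-m\lambda_0$ or $x_k(a)\ge v+m/2$. For $v\le y_i$, the second case concerns a proportion at most $16e^{-v-m/2}/\alpha$ of the indices, by (5) at the four points. Therefore, for $z\in W_i$ of norm $r_i$,

$$G_{y_i}(\Pi z)\le e^{m\lambda_0}G_{y_i}(z)+16/n\le G_{y_i}(z)+4m\lambda_0+16/n .$$

As in (7), $e_i\le\Delta_i+\delta^{-1}(32m\Delta_i+16/n)$. Sum the three cases, using (8) and $m\le C\log\log K$. ∎

### S3 The cost of a range of cutoffs

Fix $j\in H_0$ and put $U_k=Z_k-\rho_{jk}Z_j$. The array $U$ is independent of $Z_j$. Represent $Z_j=|Z_j|O\theta$, where $O$ is a uniformly random isometry from $\mathbb R^3$ into $\mathbb R^L$, $\theta\sim\sigma_1$, and $U,|Z_j|,O,\theta$ are independent.

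For $z\in\mathbb R^3$, write $Z[z]=(U_k+\rho_{jk}Oz)_k$. Given $(U,O)$, the scores of $Z[z]$ are convex in $z$. Define

$$\Phi_j(c,c')=E\big[e^\tau;\ x_j\ge\tau,\ c<r(\tau)\le c'\big].$$

Let $\mathcal E_c$ be the event that $G_{\ell(c)}(Z[z])\le2$ for some $z$ with $c\le|z|\le3c$.

**LEMMA 3.** *For $0<c<c'$,*
$$\Phi_j(c,c')\le C\kappa\{1+\log(c'/c)\}.$$
*For $c\ge\sqrt L$,*
$$\Phi_j(c,2c)\le C\kappa\{P(\mathcal E_c)+e^{-c^2/2}\}.$$

*Proof.* We use the telescoping device of Benjamini and Yekutieli (2001). For the plain rule, first intersect $(\ell(c),\ell(c')]$ with $(\log(1/\alpha)-1,\log(2K/\alpha)]$, which contains all finite values of $\tau$. Divide the interval into the least number $n$ of equal pieces $(y_{i-1},y_i]$ of length at most one. Since $x_j$ is exponential,

$$\Phi_j(c,c')\le e\int_0^\infty e^{-b}\sum_{i=1}^nP(y_{i-1}<\tau\le y_i\mid x_j=y_{i-1}+b)\,db .$$

Condition further on $(U,O)$ and put $r_i=r(y_i+b)$. The sum becomes

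$$f_n(r_{n-1})-f_0(r_0)+\sum_{i=1}^{n-1}\{f_i(r_{i-1})-f_i(r_i)\}.$$

Concavity of $\log r(y)$ gives $r_n/r_0\le c'/c$. The first bound now follows from Lemma 2, the case $n=1$ being immediate.

If $c'=2c$ and $b\le c^2/2$, all the $r_i$ lie in $[c,3c]$ by (4). Outside $\mathcal E_c$ we have $\tau\le\ell(c)$ on all these spheres, so the sum vanishes. This proves the second bound. ∎

### S4 A maximal inequality for the nulls

Let $\mathcal C$ be a closed convex set of null arrays $(Z_k)_{k\in H_0}$ that is defined through the norms $|Z_k|$. For a unit vector $e_1$, put

$$h_{j,\mathcal C}(r)=P\{(U_k+\rho_{jk}re_1)_{k\in H_0}\in\mathcal C\}.$$

By rotation invariance in (1), this does not depend on $e_1$. It is even in $r$, and it is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Hence it is nonincreasing for $r\ge0$. Its average at $r=|Z_j|$ is $P(\mathcal C)$, so $h_{j,\mathcal C}(0)\ge P(\mathcal C)$. This monotonicity is Anderson's (1955); Wei (2026) also uses monotonicity along rays to study BH.

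Put $M_j(y)=e^y(x_j-y)_+$. For an integer $i\ge0$, let $Q_{j,i}$ be the probability measure with density $M_j(i)$. Under it, $x_j=i+\zeta$, where $\zeta$ has density $ue^{-u}$. The joint law of $U$ and the direction of $Z_j$ is unchanged, and both remain independent of $x_j$. Thus

$$Q_{j,i}(\mathcal C)=E\,h_{j,\mathcal C}(r(i+\zeta)),$$

which is nonincreasing in $i$.

**LEMMA 4.** *Let $J\subseteq H_0$, and let $n_j\ge i_0\ge0$ be integers for $j\in J$. For $t>0$, define*

$$M^*(i)=\frac1K\sum_{j\in J}M_j(i)1\{i\le n_j\},\qquad \mathcal C_i=\Big\{\max_{i_0\le l\le i}M^*(l)\le t\Big\}.$$

*Then*
$$t\,P\Big(\max_{i\ge i_0}M^*(i)>t\Big)\le\frac1K\sum_{j\in J}\{1-Q_{j,n_j}(\mathcal C_{n_j})\}.$$

*Proof.* Let $\nu$ be the first $i\ge i_0$ with $M^*(i)>t$. The left side is at most

$$E[M^*(\nu);\ \nu<\infty]=\frac1K\sum_{j\in J}\sum_{i=i_0}^{n_j}Q_{j,i}(\nu=i).$$

The first inner term is $1-Q_{j,i_0}(\mathcal C_{i_0})$. The sets $\mathcal C_i$ are convex, so each later term satisfies

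$$Q_{j,i}(\mathcal C_{i-1})-Q_{j,i}(\mathcal C_i)\le Q_{j,i-1}(\mathcal C_{i-1})-Q_{j,i}(\mathcal C_i).$$

These bounds telescope. ∎

Let $M(y)=K^{-1}\sum_{j\in H_0}M_j(y)$. Since $M(y)\le eM(\lfloor y\rfloor)$, taking $i_0=0$ and letting all $n_j\to\infty$ gives

$$P\Big(\sup_{y\ge0}M(y)>e^s\Big)\le e^{1-s}. \tag{9}$$

### S5 Proof of Theorem 1

*The scale of a null.* For $s\ge0$, define

$$\mathcal A(c,s)=\{M(y)\le e^s\text{ for all }y\in[s,s+\ell(c)]\}.$$

Equivalently, $K^{-1}\sum_{k\in H_0}e^v(x_k-s-v)_+\le1$ for all $v\in[0,\ell(c)]$. These constraints are jointly convex in the data and $s$. Hence

$$H_{j,c}(r,s):=h_{j,\mathcal A(c,s)}(r)$$

is jointly log-concave in $(r,s)$. By (9), $H_{j,c}(0,s)\ge1-e^{1-s}$.

Let $c_j$ be the smallest $c\in\{2^m\sqrt L:m=0,1,\dots\}$ with $H_{j,c}(c,4)<1/2$. It exists because $|Z_j|=c$ forces $M(\ell(c)-1)\ge e^{\ell(c)-1}/K$, which exceeds $e^4$ for large $c$. Note that $c_j$ is not random.

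Put $\Lambda=2\log(1/\alpha)$. We split the false selections of $j$ according to whether the cutoff $r(\tau)$ is at most $c_j/\Lambda$, lies in $(c_j/\Lambda,\Lambda c_j]$, or exceeds $\Lambda c_j$.

*Low cutoffs.* By (2), this case concerns only the set $J=\{j\in H_0:c_j/\Lambda\ge r(\log(1/\alpha))\}$. Apply Lemma 4 with $i_0=4$ and $n_j=\lfloor\ell(c_j/\Lambda)\rfloor$.

If $x_j\ge\tau$, then $e^\tau\le e^2M_j(\lfloor\tau\rfloor-1)$, and $\lfloor\tau\rfloor-1\ge4$ for small $\alpha$. By (2), the low cutoffs therefore contribute at most $\min\{1,e^2\alpha\max_{i\ge4}M^*(i)\}$ to the false discovery proportion.

Let $t\ge e^4$ and $\pi(t)=P(\max_{i\ge4}M^*(i)>t)$. For $j\in J$ we have $c_j>\sqrt L$ and $\mathcal C_{n_j}\supseteq\mathcal A(c_j/2,4)$. By minimality of $c_j$, the function $h=h_{j,\mathcal C_{n_j}}$ satisfies $h(c_j/2)\ge1/2$. Also $h(0)\ge1-\pi(t)$. Log-concavity gives $h(r)\ge h(0)\,2^{-2r/c_j}$ for $r\le c_j/2$, and hence

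$$1-h(r)\le\pi(t)+2r/c_j\qquad\text{for all }r\ge0 .$$

By (4), $E\,r(n_j+\zeta)\le c_j/\Lambda+E\sqrt{2\zeta}\le3c_j/\Lambda$. Lemma 4 now gives $t\pi(t)\le\pi(t)+6/\Lambda$, so $\pi(t)\le12/(\Lambda t)$. The contribution to the FDR is at most

$$e^2\alpha\Big\{e^4+\int_{e^4}^{1/\alpha}\frac{12}{\Lambda t}\,dt\Big\}\le C\alpha . \tag{10}$$

*Middle cutoffs.* By Lemma 3,

$$\Phi_j(c_j/\Lambda,\Lambda c_j)\le C\kappa\log\Lambda . \tag{11}$$

*High cutoffs.* We show that

$$P(\mathcal E_c)\le Cc_j/c\qquad(c\ge\Lambda c_j). \tag{12}$$

Write $H=H_{j,c_j}$. The function $H(\cdot,4)$ is nonincreasing and is below $1/2$ at $c_j$. By (9), its average at $|Z_j|$ exceeds $1/2$. Repeated halving therefore finds $r_*\in(0,c_j]$ with

$$H(r_*,4)<1/2\le H(r_*/2,4).$$

Put $\lambda=c/r_*\ge\Lambda$, $s=3+\lambda/2$ and $r_0=r_*/(2\lambda)$.

The point $(r_*,4)$ is the convex combination of $(0,3)$ and $(c/2,s)$ with weight $2/\lambda$ on the latter. Since $H(0,3)\ge1-e^{-2}$, log-concavity gives

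$$H(r,s)\le\{2(1-e^{-2})\}^{-\lambda/2}\le e^{-\lambda/4}\qquad(r\ge c/2). \tag{13}$$

Similarly, $(r_0,s)$ combines $(r_*/2,4)$, with weight $1/\lambda$, and a point $(0,s')$ with $s'\ge s$. Hence

$$H(r_0,s)\ge1-e^{1-s}-1/\lambda . \tag{14}$$

Consider the random convex set $D=\{z\in\mathbb R^3:Z[z]\in\mathcal A(c_j,s)\}$. A fixed $z$ belongs to it with probability $H(|z|,s)$. By (14), except with probability $C/\lambda$, it contains the six points at distance $r_0$ along the coordinate axes. It then contains the ball of radius $r_0/2$ about the origin.

If $D$ also contains a point $z$ with $c\le|z|\le3c$, it contains the ball of radius $r_0/4$ about $z/2$. This ball meets a fixed $(r_0/4)$-net of the shell $\{c/2\le|z|\le3c/2\}$. Since $r_0=c/(2\lambda^2)$, the net can be chosen with at most $C\lambda^6$ points. By (13),

$$P(D\text{ meets }\{c\le|z|\le3c\})\le C/\lambda+C\lambda^6e^{-\lambda/4}\le Cc_j/c . \tag{15}$$

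It remains to relate $\mathcal E_c$ to $D$. By Markov's inequality, $K^{-1}\sum_{k\in H_0}|U_k|^4\le c^4$ except with probability $L(L+2)/c^4\le2(c_j/c)^4$. Assume this bound, and let $|z|\le3c$ satisfy $G_{\ell(c)}(Z[z])\le2$.

By (4), $x_k\le|U_k|^2+9c^2$, so $(K^{-1}\sum_{k\in H_0}x_k^2)^{1/2}\le10c^2$. Use (5) for the part of each score below $\ell(c)$, and Cauchy–Schwarz for the scores above it. For $s\le y\le s+\ell(c_j)$, this gives

$$M(y)\le\frac4\alpha+e^{s+\ell(c_j)}\Big(\frac{4e^{-\ell(c)}}{\alpha}\Big)^{1/2}10c^2 .$$

The first term is at most $e^s/2$ because $s\ge3+\log(1/\alpha)$. For the second, we have $\ell(c)\ge c^2/8$, $\ell(c_j)\le c^2/64$ and $\alpha^{-1/2}\le e^c$. That term is thus at most $20c^2e^{s+c-3c^2/64}$, which is below $e^s/2$ since $c\ge\Lambda$ is large. Hence $z\in D$, and (15) proves (12).

Summing the second bound of Lemma 3 over $c=2^m\Lambda c_j$, $m\ge0$, shows that the high cutoffs contribute at most $C\kappa$ to $\Phi_j$. Together with (2), (10) and (11), this gives

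$$\mathrm{FDR}\le C\alpha+\frac\alpha K\sum_{j\in H_0}C\kappa(1+\log\Lambda)\le C\kappa\,\alpha\log\log(1/\alpha).\qquad ∎$$

### S6 Proof of Theorem 2

Here constants may depend on $L$ and $\gamma$, and $\alpha$ is sufficiently small. Write $t(c)=P(\chi_L\ge c)$. We use repeatedly that $t(c+1/8)/t(c)\to0$ as $c\to\infty$.

*Construction.* Let $m=\lfloor\frac12\sqrt{\log(1/\alpha)}\rfloor$, and choose parameters as follows.

| | $\beta$ | $\rho$ | $b$ | index set $I$ |
|---|---|---|---|---|
| $L=1,2$ | $1$ | $1/20$ | $\sqrt m$ | integers in $[m/2,m]$ |
| $L\ge3$ | $1/2$ | $m^{-3}$ | $2m$ | integers in $[1,m]$ |

For $i\in I$, put $c_i=i/\rho$, which is at least $10m$. Let $K=\lceil1/t(c_m)\rceil$ and $n_i=\lceil Kt(c_i)/\alpha\rceil$. Then

$$n_i\le2Kt(c_i)/\alpha,\qquad \sum_{l\ge i}n_l\le2n_i,\qquad \sum_{i\in I}n_i\le K/2,$$

where the last bound uses $t(10m)\le\alpha/8$.

Let $w$ and the $\xi_j$ be independent $N(0,I_L)$ vectors. Block $i$ consists of $n_i$ non-null statistics equal to $(c_i+\beta i)e_1-w$. All other statistics are null, with $Z_j=\rho w+(1-\rho^2)^{1/2}\xi_j$. This is an instance of (1).

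Write $w=(w_1,w_\perp)$ and define the disjoint sets

$$P_i=\{w:\ \beta/4\le\beta i-w_1\le\beta/2,\ \ |w_\perp|\le b,\ \ |w|\le2m\}.$$

On $P_i$, block $i$ has norm at least $c_i+1/8$. Each block $l<i$ has norm at most

$$c_l-\frac\beta2+\frac{b^2}{2(c_l-m)}\le c_l-\frac18 .$$

*The two BH sets.* Fix a null $j$. Condition on $w\in P_i$ and on a value of $Z_j$ with $p_j\le t(c_i)/\gamma$. The P-values of block $i$ are at most $t(c_i)/\gamma\le(\alpha/\gamma)n_i/K$. Hence $\mathrm{BH}(\alpha/\gamma)$ contains that block and also $j$.

Let $R=|\mathrm{BH}(\alpha)|$ and $u=\alpha R/K$, so exactly $R$ P-values are at most $u$. Blocks $l\ge i$ supply at most $2n_i$ of them. If some block with index below $i$ contributes, let $l$ be the smallest such index. Then $t(c_l-1/8)\le u$, so these blocks supply at most

$$2n_l\le4Kt(c_l)/\alpha\le Ku/(4\alpha)=R/4 .$$

The other nulls are conditionally independent. Their density relative to $N(0,I_L)$ is at most $(1-\rho^2)^{-L/2}e^{|w|^2/2}\le1/(8\alpha)$. The empirical distribution function of independent uniform variables stays below twice the identity with probability at least $1/2$ (Daniels, 1945). On the corresponding event, these nulls supply at most $Ku/(4\alpha)=R/4$ P-values. Then $R\le2n_i+1+R/2$, so $R\le6n_i$.

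Every rule in the theorem has false discovery proportion at least

$$F=\frac{|\mathrm{BH}(\alpha/\gamma)\cap H_0|}{\max(|\mathrm{BH}(\alpha)|,1)} .$$

Summing over the cells and over the at least $K/2$ nulls gives

$$EF\ge\frac{\alpha}{48\gamma}\sum_{i\in I}P\{w\in P_i\mid p_j\le t(c_i)/\gamma\}. \tag{16}$$

*The cell probabilities.* We can write $w=\rho Z_j+(1-\rho^2)^{1/2}\xi$, with $\xi$ standard Gaussian and independent of $Z_j$. Under the conditioning in (16), the direction $\theta$ of $Z_j$ is uniform. Independently of $\theta$, we have $|Z_j|\in[c_i,c_i+1]$ with probability at least $1/2$, and then $|\rho Z_j-i\theta|\le1$.

If in addition $|i\theta_1-\beta i|\le1$ and $i|\theta_\perp|\le b/2$, the noise $\xi$ places $w$ in $P_i$ with probability bounded below by a positive constant. These two conditions on $\theta$ hold with probability at least a constant times

- $1$ when $L=1$, by taking $\theta=e_1$;
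- $m^{-1/2}$ when $L=2$, by taking angles within $1/(2\sqrt m)$ of $e_1$;
- $1/i$ when $L\ge3$, since the density of $\theta_1$ is positive and continuous at $1/2$.

The sum in (16) is therefore at least a constant times $m$, $\sqrt m$ and $\log m$, respectively. In each case this has order $\omega_L(\alpha)$.

*Positive definiteness.* Replace $Z_k-\mu_k$ by $(1-\eta^2)^{1/2}(Z_k-\mu_k)+\eta\xi_k'$, with independent standard Gaussian $\xi_k'$. The correlation matrix becomes positive definite. Almost surely no P-value equals a BH critical value, so both BH sets are unchanged for small $\eta$. By bounded convergence, $EF$ retains half of the lower bound for some $\eta>0$. ∎
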